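# Uniqueness of Trilinear Decompositions over Commutative Algebras, with Application to Degenerate Three-Way Arrays

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *decomposition of length* $R$ of a three-way array over an infinite field is an expression $X_{ijk}=\tau(a_ib_jc_k)$, where the $a_i,b_j,c_k$ lie in a commutative algebra $D$ of dimension $R$ and $\tau$ is a linear functional. Sums of $R$ triads form the case $D=F^R$. Algebras with nilpotent elements describe, among other things, triads that have collided. We define the $k$-rank of a factor using the quotients of $D$, and prove that Kruskal's uniqueness theorem holds for every $D$: if the form $\tau(st)$ is nondegenerate and $k_A+k_B+k_C\ge 2R+2$, then every decomposition of length at most $R$, over any commutative algebra, is equivalent to the given one. The constant is sharp. If $D$ is curvilinear, the weaker condition of Lovitz and Petrov suffices. For general $D$ it does not, as a $34\times34\times34$ example shows. Over the real and complex numbers, each of our uniqueness conditions also forces decompositions of length at most $R$ of approximating arrays to converge, up to equivalence, to the given one.

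## 1. INTRODUCTION

Let $X$ be an $I\times J\times K$ array over an infinite field $F$. Kruskal [16, Theorem 4a] proved that a decomposition $X_{ijk}=\sum_{r=1}^R a_{ir}b_{jr}c_{kr}$ into triads is unique, up to order and scaling, if
$$k_A+k_B+k_C\ge 2R+2 .$$
In this now customary formulation, $k_A$ is the largest $k$ such that any $k$ columns of $A=(a_{ir})$ are independent. We prove that the same inequality gives uniqueness in a much larger class of decompositions.

By an *algebra* we mean a finite-dimensional commutative associative $F$-algebra with identity. A *decomposition* $(D,\tau;A,B,C)$ of $X$ consists of an algebra $D$, a linear functional $\tau$ on $D$, and three lists $A=(a_i)$, $B=(b_j)$, $C=(c_k)$ of elements of $D$, called *factors*, such that
$$X_{ijk}=\tau(a_ib_jc_k).$$
Its *length* is $R=\dim D$. It is *nondegenerate* if the bilinear form $\tau(st)$ is nondegenerate. The radical of this form is an ideal, so any other decomposition can be shortened by dividing it out.

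Two decompositions are *equivalent* if there are an algebra isomorphism $\theta:D\to\bar D$ and units $\lambda,\mu,\nu\in D$ with
$$\bar a_i=\theta(\lambda a_i),\quad \bar b_j=\theta(\mu b_j),\quad \bar c_k=\theta(\nu c_k),\quad \bar\tau(\theta(\lambda\mu\nu s))=\tau(s)\ \text{ for all } s .$$

An *ordinary* decomposition has $D=F^R$, with $\tau$ the sum of the coordinates and $a_i,b_j,c_k$ the rows of the factor matrices. Equivalence then means permutation and scaling of columns.

For a different example, take $D=F[t]/(t^2)$, let $\tau$ be the coefficient of $t$, and write $a_i=\alpha_i+\alpha_i't$, and so on. Then
$$X_{ijk}=\alpha_i'\beta_j\gamma_k+\alpha_i\beta_j'\gamma_k+\alpha_i\beta_j\gamma_k'.$$
This is the familiar limit of two colliding triads [7]. In general its rank is three and its decomposition into three triads is not unique, but its decomposition of length two is unique.

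Quotient algebras of $D$ take the place of sets of columns. *They are always formed after extending $F$ to its algebraic closure.* For a quotient $S$, let $r_A(S)$ be the dimension of the span of the images of the $a_i$ in $S$. The *$k$-rank* $k_A$ is the largest $k\le R$ such that $r_A(S)=\dim S$ whenever $\dim S\le k$. For $D=F^R$ this is the usual $k$-rank.

Our first uniqueness result (Theorem 2a) says that a nondegenerate decomposition satisfying Kruskal's inequality is equivalent to every decomposition of $X$ of length at most $R$. Nothing is assumed about the second algebra, its functional or its factors. In particular, the array determines $D$, even when each side of the array is only about two thirds of $\dim D$.

Lovitz and Petrov [17] showed that for ordinary decompositions Kruskal's inequality can be weakened to
$$r_A(S)+r_B(S)+r_C(S)\ \ge\ \min(3\dim S,\ 2\dim S+2)\quad\text{for all quotients } S. \tag{LP}$$
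Call $D$ *curvilinear* if over the algebraic closure it is a product of algebras $F[t]/(t^e)$. We prove that (LP) suffices for nondegenerate decompositions over a curvilinear $D$, again with no restriction on the second algebra (Theorem 2c). For general $D$ it does not suffice, even if all the ranks are also required to be at least $(1-\varepsilon)\dim S$ (Theorem 5b). Thus Kruskal's hypothesis extends to all algebras, while its best-known weakening does not.

In geometric terms, Theorems 2a–d show that $X$ has cactus rank $R$ (see [3]), and that only one subscheme of length $R$ of the Segre variety has $X$ in its span. The closest earlier uniqueness results for nonreduced schemes that we know concern symmetric arrays. They come from the catalecticant method [13], or require at least $2R-1$ ways [4]. Theorem 4 obtains uniqueness for any number of ways under the inequality of Sidiropoulos and Bro [20].

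For ordinary decompositions there are further criteria [8, 11, 14, 15], some of which apply where (LP) fails. We do not recover those cases. For an ordinary decomposition our hypothesis is exactly (LP), and it is the conclusion that is stronger. Sivan [21] has given a polynomial-time algorithm for ordinary decompositions under (LP).

### Application to Arithmetic Complexity

A decomposition computes the bilinear forms described by $X$ with one multiplication in $D$. Multiplication of polynomials modulo $f$ is the case $D=F[t]/(f)$.

Blomenhofer and Lovitz [2] proved that an ordinary decomposition with $k_A+k_B+k_C\ge2R+1$ gives an array of border rank $R$. Theorems 1a–c extend their lower bound to nondegenerate decompositions over other algebras. Under any of our uniqueness conditions, a real or complex array has border rank exactly $R$ if and only if $D$ is a limit of algebras isomorphic to $F^R$ (Corollary to Theorem 3).

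For example, let $D$ have basis $1,t_1,\dots,t_n,s$, with $t_it_j=\delta_{ij}s$ and $t_is=s^2=0$. Let $\tau$ be the coefficient of $s$, and let each factor be $(1,t_1,\dots,t_n)$. This gives the small Coppersmith–Winograd array [5]. Every nonzero ideal contains $s$, so each $k$-rank is $n+1$, while $R=n+2$. Kruskal's inequality holds for $n\ge3$. For these $n$, every sequence of approximations by $n+2$ triads must degenerate to this one decomposition.

### Application to Statistics

When $R$ triads are fitted to data, the fitted arrays may converge while the individual triads diverge [7]. Stegeman [23] proposed describing the limit by terms resembling Jordan blocks. To interpret such a description one needs to know that it is unique.

Suppose the limit has a nondegenerate decomposition of length $R$ satisfying one of our uniqueness conditions. Then Theorem 3 shows that the fitted decompositions converge to it after a change of coordinates. A curvilinear algebra has only finitely many quotients, so generic factors have $k_A=\min(I,R)$, and likewise for $B$ and $C$. Such decompositions are therefore generically unique throughout Kruskal's range.

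## 2. LOWER BOUNDS ON LENGTH: THEOREMS 1a–c

Throughout Sections 2–4, the given decomposition $(D,\tau;A,B,C)$ is nondegenerate and has length $R\ge1$. We also write $A,B,C$ for the spans of the factors, and $I_0,J_0,K_0$ for their dimensions. Put
$$\delta=I_0+J_0+K_0-2R .$$
Over an algebraically closed field, an algebra has quotients of every smaller dimension. Hence
$$r_A(S)\ge\min(k_A,\dim S). \tag{1}$$

**THEOREM 1a.** *Suppose that $k_A+J_0+K_0$, $I_0+k_B+K_0$ and $I_0+J_0+k_C$ are all at least $2R+1$. Then $X$ has a Zariski neighborhood in which no array has a decomposition of length less than $R$.*

**THEOREM 1b.** *The same conclusion holds if $D$ is curvilinear and $r_A(S)+r_B(S)+r_C(S)\ge2\dim S+1$ for every nonzero quotient $S$.*

The common generalization needs some notation. Let $U=F^I\oplus F^J\oplus F^K$, write $xA=\sum_i x_ia_i$, and define
$$\rho:U\to D^3,\qquad \rho(x,y,z)=(xA,\,yB,\,zC).$$
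Thus $\rho(U)=A\oplus B\oplus C$. For $u\in U$ write $\rho(u)=(a,b,c)$, and put
$$G_u=\{g\in D:\ ga\in A,\ gb\in B,\ gc\in C\}.$$
This subspace contains $1$. Let $H_u$ be the subalgebra it generates.

Call $u$ *regular* if $a,b,c$ are units and $\rho(U)+D\rho(u)=D^3$. Whenever $a,b,c$ are units, $G_u$ is isomorphic to $\rho(U)\cap D\rho(u)$, so
$$\dim G_u\ge\delta,\quad\text{with equality if and only if $u$ is regular.} \tag{2}$$
These definitions do not involve $\tau$, so they apply to any algebra with three factors.

**THEOREM 1c.** *The same conclusion holds if there is a regular vector.*

The regular vectors form a Zariski open set. Since $F$ is infinite, it suffices to find one over the algebraic closure. *In the next two proofs we therefore assume that $F$ is algebraically closed.*

A *fiber* of a subalgebra $H\subset D$ is a quotient $S=D/\mathfrak mD$, where $\mathfrak m$ is a maximal ideal of $H$. The elements of $H$ become scalars in $S$. By Nakayama's lemma:

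(N) *An $H$-submodule of $D^3$ that maps onto $S^3$ for every fiber $S$ of $H$ equals $D^3$.*

If $a$ is a unit and $S$ is a fiber of $H_u$, the subspace $G_ua$ of $A$ has image of dimension at most one in $S$. Therefore
$$r_A(S)\le I_0-\dim G_u+1, \tag{3}$$
and similarly for $B$ and $C$.

We also use the Stabilizer Lemma, proved in Section 6. It gives a nonempty open set of vectors $u$ for which $\rho(U)+D\rho(u)$ is an $H_u$-module.

*Proof that Theorem 1c ⇒ Theorem 1a.* The hypothesis makes each $k$-rank positive. So none of $A,B,C$ lies in a maximal ideal. There are finitely many maximal ideals, so each of $A,B,C$ contains a unit. Choose $u$ as in the Stabilizer Lemma, with $a,b,c$ units.

Suppose $u$ is not regular. By (2) and (3), every fiber $S$ of $H_u$ satisfies
$$r_A(S)\le I_0-\delta=2R-J_0-K_0<k_A .$$
Then (1) gives $r_A(S)=\dim S$. The same holds for $B$ and $C$, so $\rho(U)$ maps onto $S^3$. Now (N) gives $\rho(U)+D\rho(u)=D^3$, a contradiction. ∎

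*Proof that Theorem 1c ⇒ Theorem 1b.* We show by induction on $R$ that a regular vector exists. The hypothesis on one-dimensional quotients shows that each of $A,B,C$ contains a unit.

There are finitely many proper nonzero quotients of $D$. Each is curvilinear and satisfies the hypothesis. So we can choose $u$ as in the Stabilizer Lemma, with $a,b,c$ units, and regular for all these quotients.

If $u$ is not regular for $D$, then $\dim G_u\ge\delta+1\ge2$. Every maximal ideal of $H_u$ is then nonzero, so every fiber $S$ is a proper quotient. Thus $\rho(U)+D\rho(u)$ maps onto $S^3$, and (N) gives a contradiction. ∎

To prove Theorem 1c, define for $u\in U$ an alternating form on $U$ by
$$M_u(v,w)=\tau\big(\det(\rho(u),\rho(v),\rho(w))\big).$$
Each of its six terms is, up to sign, of the form $\tau((xA)(yB)(zC))=\sum X_{ijk}x_iy_jz_k$. Hence $M_u$ depends only on $X$ and $u$, and not on the decomposition.

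This is a version of the skew matrix underlying Strassen's equations [24, 19]. Matrices of this kind are known to bound cactus rank [10]. We also need the case of equality.

**RANK LEMMA.** *For any decomposition of length $R$, nondegenerate or not, and any $u$, we have $\operatorname{rank}M_u\le2R$. If equality holds, then the decomposition is nondegenerate and $\rho$ induces an isomorphism*
$$U/\operatorname{rad}M_u\ \longrightarrow\ D^3/D\rho(u).$$
*Equality does hold if the decomposition is nondegenerate and $u$ is regular.*

*Proof.* A degenerate decomposition can be shortened, so it is enough to treat the nondegenerate case. The form $M_u$ is the pullback of the form
$$\omega(s,s')=\tau(\det(\rho(u),s,s'))$$
on $D^3$. The radical of $\omega$ consists of the triples $s$ with
$$as_2=bs_1,\qquad c\,(s_1,s_2)=s_3\,(a,b).$$

Let $Z=\{(s_1,s_2):as_2=bs_1\}$ and $Z_0=\{(ga,gb):g\in D\}\subset Z$. Let $e$ be the dimension of the kernel of multiplication by $c$ on $Z/Z_0$. The admissible pairs $(s_1,s_2)$ form a space of dimension $\dim Z_0+e$. For each pair, $s_3$ ranges over an affine space of dimension $R-\dim Z_0$. Thus
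$$\operatorname{rank}\omega=2R-e .$$

Suppose $a,b,c$ lie in a common maximal ideal, and restrict attention to the corresponding local factor of $D$, of dimension $R_0$. There the map $(s_1,s_2)\mapsto as_2-bs_1$ is not onto, so $\dim Z>R_0\ge\dim Z_0$. Since $c$ is nilpotent there, $e>0$.

Consequently, if $\operatorname{rank}M_u=2R$, then $a,b,c$ generate the unit ideal. So $D\rho(u)$ has dimension $R$, and is the whole radical of $\omega$. Also $\rho(U)$ must map onto the quotient by this radical. This gives the isomorphism.

Conversely, if $u$ is regular, then $e=0$ because $c$ is a unit, and $\rho(U)$ maps onto $D^3/D\rho(u)$. Hence $\operatorname{rank}M_u=2R$. ∎

*Proof of Theorem 1c.* For a regular $u$ we have $\operatorname{rank}M_u=2R$. The corresponding form has rank at least $2R$ for all arrays in a Zariski neighborhood of $X$. Apply the Rank Lemma to any decomposition of such an array. ∎

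## 3. UNIQUENESS OF DECOMPOSITIONS: THEOREMS 2a–d

We call the given decomposition *unique* if every decomposition of $X$ of length at most $R$ is equivalent to it. Recall that the given decomposition is assumed nondegenerate.

**THEOREM 2a.** *If $k_A+k_B+k_C\ge2R+2$, the decomposition is unique.*

**THEOREM 2b.** *If $k_A+J_0+K_0$, $I_0+k_B+K_0$ and $I_0+J_0+k_C$ are all at least $2R+2$, the decomposition is unique.*

For uniqueness among ordinary decompositions, the condition of Theorem 2b is due to Domanov and De Lathauwer [8].

**THEOREM 2c.** *If $D$ is curvilinear and* (LP) *holds, the decomposition is unique.*

Call $u$ *separating* if it is regular and
$$H_uA=H_uB=H_uC=D,$$
where a product of subspaces means the span of the products of their elements.

**THEOREM 2d.** *If there is a separating vector, the decomposition is unique.*

On the set of regular vectors, $G_u$ is the kernel of a matrix of constant rank depending linearly on $u$. Near any regular vector it therefore has a basis given by rational functions of $u$. It follows that the separating vectors form an open set. So in deducing Theorems 2b and 2c from Theorem 2d, we may again assume that $F$ is algebraically closed.

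*Proof that Theorem 2b ⇒ Theorem 2a.* By (1), $I_0\ge k_A$, $J_0\ge k_B$ and $K_0\ge k_C$. ∎

*Proof that Theorem 2d ⇒ Theorem 2b.* The proof of Theorem 1a supplies a regular $u$. By (2) and (3), every fiber $S$ of $H_u$ satisfies
$$r_A(S)\le 2R+1-J_0-K_0<k_A .$$
By (1), $A$ maps onto $S$. So do $B$ and $C$. By (N), $H_u\rho(U)=D^3$, so $u$ is separating. ∎

*Proof that Theorem 2d ⇒ Theorem 2c.* Regular vectors exist by the proof of Theorem 1b. Fix a two-dimensional quotient $S$. We first find a regular $u$ for which some element of $G_u$ is not a scalar in $S$.

By (LP), $r_C(S)=2$. Choose a unit $c_0\in C$. Let $C^-$ be the hyperplane of elements of $C$ whose image in $S$ is a scalar multiple of the image of $c_0$. Replacing $C$ by $C^-$ lowers each rank by at most one, and does not change the ranks on one-dimensional quotients. So $(A,B,C^-)$ satisfies the hypothesis of Theorem 1b.

Hence there are units $a\in A$, $b\in B$, $c\in C^-$ giving a regular vector for $(A,B,C^-)$. They also give a regular vector $u$ for $(A,B,C)$. By (2), the corresponding spaces $G$ have dimensions $\delta-1$ and $\delta$. So some $g\in G_u$ has $gc\notin C^-$, and this $g$ is not a scalar in $S$.

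The property just obtained is open in $u$, and there are finitely many $S$. Choose a regular $u$ having it for all of them. A fiber of $H_u$ of dimension at least two would have a two-dimensional quotient in which all of $G_u$ is scalar. So every fiber has dimension at most one, and $A,B,C$ map onto it. By (N), $u$ is separating. ∎

Conversely, a separating vector $u$ forces (LP). Indeed $u$ is regular for every nonzero quotient $S$. By (2), the space $G_u$ formed in $S$ has dimension $r_A(S)+r_B(S)+r_C(S)-2\dim S$, and this is at least one. If it equals one, then $H_u$ is scalar in $S$, and so $A,B,C$ all map onto $S$. Thus for curvilinear algebras the hypotheses of Theorems 2c and 2d are equivalent.

*Proof of Theorem 2d.* Let $(\bar D,\bar\tau;\bar A,\bar B,\bar C)$ be a second decomposition, of length at most $R$. We carry out a construction that uses only $X$, and interpret it in both decompositions. The last step is modeled on the simultaneous diagonalization argument [12]. Enlarging an array so that this argument applies is also the idea of the commuting extensions in [24, 14].

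*Step 1: three subspaces determined by $X$.* Let $u$ be separating, and put
$$N=\operatorname{rad}M_u,\qquad E=U/N .$$
By the Rank Lemma, $\dim E=2R$. The same lemma shows that the second decomposition is nondegenerate of length $R$, and gives identifications
$$D^3/D\rho(u)\ \cong\ E\ \cong\ \bar D^3/\bar D\bar\rho(u).$$

For $q\in N$ we have $\rho(q)=g\rho(u)$, and $g$ runs through $G_u$ as $q$ runs through $N$. Since
$$M_q(v,w)=\tau\big(g\det(\rho(u),\rho(v),\rho(w))\big),$$
the form $M_q$ descends to $E$. The operator $T_q$ on $E$ defined by
$$M_q(v,w)=M_u(T_qv,w)$$
is multiplication by $g$. For the same reason it is, in the second identification, multiplication by an element of $\bar D$.

Let $E_1$ be the smallest subspace of $E$ that contains the image of $F^I\oplus0\oplus0$ and is invariant under all the $T_q$. Define $E_2$ and $E_3$ similarly. Because $u$ is separating, these are the images of
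$$D\oplus0\oplus0,\qquad 0\oplus D\oplus0,\qquad 0\oplus0\oplus D.$$
Because $a,b,c$ are units, each has dimension $R$ and any two are complementary.

In the second identification, $E_1$ lies in the image of $\bar D\oplus0\oplus0$. It equals that image by dimension, and similarly for $E_2$ and $E_3$. Write $\bar\rho(u)=(\bar a,\bar b,\bar c)$. The equation $E_1+E_2=E$ says that $\bar D/\bar c\bar D=0$. So $\bar c$ is a unit, and likewise $\bar a$ and $\bar b$ are units.

*Step 2: a symmetric form determined by $X$.* Identify $E$ with $D^2$ by
$$(s_1,s_2,s_3)\mapsto(s_1/a-s_3/c,\ \ s_2/b-s_3/c).$$
Then $E_1=D\oplus0$, $E_2=0\oplus D$, $E_3$ is the diagonal, and
$$M_u\big((s,t),(s',t')\big)=\tau\big(abc\,(st'-ts')\big).$$
The projections onto $E_1$ and $E_2$ along $E_3$ are
$$\pi_1(s,t)=(s-t,0),\qquad \pi_2(s,t)=(0,t-s).$$
Define
$$p:U\to D,\qquad p(x,y,z)=xA/a-yB/b .$$
In these coordinates $p$ is $(s,t)\mapsto s-t$, so it is onto, and
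$$-M_u(\pi_1v,\pi_2w)=\tau\big(abc\;p(v)p(w)\big). \tag{4}$$
The left side depends only on $X$ and $u$. By Step 1, the same calculation is valid in the second decomposition, with a surjection $\bar p:U\to\bar D$.

*Step 3: the multiplication.* Fix a separating vector $(x_0,y_0,z_0)$, with $\rho(x_0,y_0,z_0)=(a,b,c)$. The $z$ for which $(x_0,y_0,z)$ is separating form a nonempty open set, which contains a basis of $F^K$. The maps $p$ and $\bar p$ are the same for all these vectors. By (4) and linearity in $z$,
$$Q_z(v,w):=\tau\big(ab\,(zC)\,p(v)p(w)\big)=\bar\tau\big(\bar a\bar b\,(z\bar C)\,\bar p(v)\bar p(w)\big) \tag{5}$$
for every $z\in F^K$.

The radical of $Q_{z_0}$ equals both $\ker p$ and $\ker\bar p$. So there is a linear isomorphism $\theta:D\to\bar D$ with $\theta p=\bar p$. It satisfies
$$\theta(xA/a)=x\bar A/\bar a,\qquad \theta(yB/b)=y\bar B/\bar b,\qquad\theta(1)=1 .$$

On $U/\operatorname{rad}Q_{z_0}$ define $\Gamma_z$ by $Q_z(v,w)=Q_{z_0}(\Gamma_zv,w)$. Under $p$ this is multiplication by $zC/c$. Under $\bar p$ it is multiplication by $z\bar C/\bar c$. Hence
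$$\theta(s\cdot zC/c)=\theta(s)\cdot z\bar C/\bar c\qquad(s\in D).$$

The subalgebra generated by $C/c$ contains $G_u$ for $u=(x_0,y_0,z_0)$. It therefore contains $H_uC/c=D$. It follows that $\theta$ is an algebra isomorphism.

Finally, (5) gives $\bar\tau(\bar a\bar b\bar c\,\theta(s))=\tau(abc\,s)$. So the decompositions are equivalent, with
$$\lambda=\theta^{-1}(\bar a)/a,\qquad\mu=\theta^{-1}(\bar b)/b,\qquad\nu=\theta^{-1}(\bar c)/c .\qquad ∎$$

## 4. LIMITS AND HIGHER-WAY ARRAYS: THEOREMS 3 AND 4

**THEOREM 3.** *Let $F$ be the real or complex field, and assume the hypothesis of one of Theorems 2a–d. Suppose $X_n\to X$, and that a decomposition of length at most $R$ is given for each $X_n$. Then for large $n$ these decompositions have length $R$. They can be replaced by equivalent decompositions, all on the vector space $D$, whose multiplication tables, functionals and factors converge to those of the given decomposition.*

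The *border rank* of $X$ is the least $r$ such that $X$ is a limit of sums of $r$ triads.

**COROLLARY.** *Under the same hypotheses, $X$ has border rank at least $R$. Equality holds if and only if the multiplication table of $D$ is a limit of tables of algebras isomorphic to $F^R$.*

An $m$-way decomposition is an expression $X_{i_1\dots i_m}=\tau(a^{1}_{i_1}\cdots a^{m}_{i_m})$. Equivalence is defined as before, with $m$ units.

**THEOREM 4.** *Suppose a nondegenerate $m$-way decomposition of length $R$ has positive $k$-ranks satisfying*
$$k_1+\dots+k_m\ge2R+m-1 .$$
*Then it is unique.*

*Proof of Theorem 3.* We check that the construction in the proof of Theorem 2d is continuous along the sequence. We use repeatedly that the kernels of a convergent sequence of matrices converge, provided the matrices and their limit all have the same rank. All statements are for large $n$.

Let $u$ be separating for the given decomposition. The form $M_u^n$ of $X_n$ has rank at least $2R$. By the Rank Lemma, it has rank exactly $2R$, the $n$th algebra $D_n$ has dimension $R$, and the conclusions of the equality case hold. So the radicals $N_n$ converge to $N$.

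Identify $U/N$ and each $U/N_n$ with a fixed complement of $N$. Choose bases of $N_n$ converging to a basis of $N$. The corresponding operators $T_q$ then converge.

The space $E_1$ has a basis of $R$ vectors, each obtained by applying a product of these operators to the image of a vector in $F^I$. The corresponding vectors for $X_n$ converge to this basis, so they are independent. They lie in the image of $D_n\oplus0\oplus0$, and hence span it. Thus these images converge to $E_1$, and similarly for $E_2$ and $E_3$.

In particular, any two of the three images are complementary. As in Step 1, the components $a_n,b_n,c_n$ of $\rho_n(u)$ are units. So (4) holds for the $n$th decomposition, and its left side converges.

Apply this to $(x_0,y_0,z_0)$ and to finitely many separating vectors $(x_0,y_0,z)$ with $z$ running through a basis. We obtain $Q_z^n\to Q_z$ for every $z$. The forms $Q^n_{z_0}$ have rank $R$, so their radicals converge. Fix a complement $W$ of $\operatorname{rad}Q_{z_0}$, and identify $D_n$ with $D$ through the isomorphisms $p_n|_W$ and $p|_W$.

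Under this identification the following converge:

- the elements $xA_n/a_n$ and $yB_n/b_n$, and in particular the identity elements;
- the operators $\Gamma_z^n$, and hence the elements $zC_n/c_n$;
- the functionals $s\mapsto\tau_n(a_nb_nc_ns)=Q_{z_0}^n(1,s)$.

Choose $R$ monomials in the $\Gamma_z$ whose values at $1$ form a basis of $D$. The same monomials in the $\Gamma_z^n$ give convergent bases of $D_n$, and they are the operators of multiplication by those basis elements. So the multiplication tables converge.

This proves the assertion with the factors divided by $a_n,b_n,c_n$ and by $a,b,c$ respectively. The fixed vectors $a,b,c$ are units for the $n$th multiplication, and their inverses converge. Rescaling by them finishes the proof. ∎

*Proof of the Corollary.* The lower bound and the necessity of the condition follow from Theorem 3. Conversely, suppose that multiplications isomorphic to that of $F^R$ converge to the multiplication of $D$. Keeping $\tau$ and the factors fixed, we obtain sums of $R$ triads converging to $X$. ∎

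*Proof of Theorem 4.* Let $AB$ denote the list of all products $a_ib_j$. We first show that if $k_A,k_B\ge1$, then
$$k_{AB}\ge\min(R,\ k_A+k_B-1). \tag{6}$$
Let $S$ be a quotient of dimension $d$, with $1\le d\le k_A+k_B-1$. In $S$ take as factors the images of $A$ and $B$, together with a basis of $S$. Their $k$-ranks sum to at least
$$\min(k_A,d)+\min(k_B,d)+d\ge2d+1.$$
The construction of a regular vector in the proof of Theorem 1a did not use $\tau$, so it applies in $S$. Regularity gives $A/a+B/b=S$. Hence $bA+aB=S$, which proves (6).

Now choose integers $e_j$ with $0\le e_j\le k_j-1$ and $\sum e_j=2R-1$. Let $l$ be the first index with $e_1+\dots+e_l\ge R$. Group the indices into those before $l$, the index $l$ itself, and those after $l$. In each group the $e_j$ sum to at most $R-1$, so all three groups are nonempty.

Multiply together the factors in each group. By (6), the resulting three-way decomposition has $k$-ranks summing to at least $2R+2$. Theorem 2a gives an equivalence, with isomorphism $\theta$, to the similarly grouped form of any second decomposition of length at most $R$.

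In the span of the $j$th factor choose a unit $a^j$, and let $\bar a^j$ be the same linear combination in the second decomposition. The product of the $\bar a^j$ over each group is a unit, so each $\bar a^j$ is a unit. Varying one index within a group gives $\theta(a^j_i/a^j)=\bar a^j_i/\bar a^j$. The units $\theta^{-1}(\bar a^j)/a^j$ therefore give an equivalence of the $m$-way decompositions. ∎

## 5. EXAMPLES OF NONUNIQUENESS: THEOREMS 5a AND 5b

Derksen [6] showed that Kruskal's constant is sharp for ordinary decompositions. A classical Hankel construction shows that it remains sharp however the roots of a polynomial collide.

**THEOREM 5a.** *Let $D=F[t]/(f)$, where $f$ is monic of degree $R\ge2$, and let $\tau(st)$ be nondegenerate. Suppose $1\le I,J,K\le R$ and $I+J+K=2R+1$. Then there are factors with $k$-ranks $I,J,K$ for which the decomposition is not unique.*

The next result shows that the word "curvilinear" cannot be deleted from Theorem 2c.

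**THEOREM 5b.** *For each $n\ge3$ there is a nondegenerate decomposition of length $R=2\binom{n+3}{3}$, with $A=B=C$, having the following properties.*

1. *It satisfies* (LP).
2. *Every quotient $S$ satisfies $r_A(S)\ge\big(1-\tfrac{3}{n+5}\big)\dim S$.*
3. *The array has a second decomposition of length $R$, over a nonisomorphic algebra.*

*For $n=3$ the length is $40$ and the array is $34\times34\times34$.*

*Proof of Theorem 5a.* Take $A=(1,t,\dots,t^{I-1})$, and define $B$ and $C$ similarly. A quotient of dimension $d$ has basis $1,t,\dots,t^{d-1}$, so the $k$-ranks are $I,J,K$. The array involves only the values $\tau(t^e)$ with $e\le2R-2$.

Let $\ell$ be a functional on the polynomials of degree at most $2R-1$ that has these same values but differs from $\tau$ at $t^{2R-1}$. The matrix $(\ell(t^{i+j}))_{0\le i,j<R}$ is nonsingular. So there is a monic $\bar f$ of degree $R$ with $\ell(t^i\bar f)=0$ for $0\le i<R$. We have $\bar f\ne f$, because $\ell(t^{R-1}f)\ne0$.

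The functional $\ell$ descends to $F[t]/(\bar f)$, and the same lists of powers give a second decomposition. Some factor contains both $1$ and $t$. An equivalence would therefore satisfy $\theta(t)=t$, which forces $f=\bar f$. ∎

*Proof of Theorem 5b.* Let $P=P_0\oplus P_1\oplus P_2\oplus P_3$ be the polynomial ring in $n$ variables modulo all terms of degree at least four. Its dual $P^*$ is a $P$-module under $(f\phi)(g)=\phi(fg)$. Put
$$\bar D=P\oplus P^*,\qquad (f,\phi)(g,\psi)=(fg,\ f\psi+g\phi),\qquad\bar\tau(f,\phi)=\phi(1).$$
The form $\bar\tau(st)$ is nondegenerate. For $n=3$, this is Stanley's Gorenstein algebra with Hilbert function $(1,13,12,13,1)$ [22].

The subspace
$$Y=P_2\oplus P_3\oplus P_1^*\oplus P_0^*$$
is an ideal of dimension $R/2$, and $Y^2=0$. So $Y$ is a module over $T=\bar D/Y$, and $\bar\tau$ pairs $T$ perfectly with $Y$. Define
$$D=T\oplus Y,\qquad (s,y)(s',y')=(ss',\ sy'+s'y),\qquad\tau(s,y)=\bar\tau(y).$$
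The form $\tau(st)$ is also nondegenerate.

Let $L=P_0\oplus P_1\oplus P_3^*$. It is a subspace of $\bar D$, and it embeds in $T$. In both algebras, let each factor consist of a basis of $L$ followed by a basis of $Y$. For $n=3$ this list has $14+20=34$ elements.

*The two arrays are equal.* Both functionals vanish on a product of three elements of $L$. On $l\,l'y$, with $l,l'\in L$ and $y\in Y$, both give $\bar\tau(l\,l'y)$. Products containing two elements of $Y$ are zero in both algebras.

*The algebras are not isomorphic.* In $\bar D$, a suitable product of three variables and an element of $P_3^*$ is nonzero. The maximal ideal of $T$ has square $P_2^*$ and cube zero. Hence any product of four nilpotent elements of $D$ is zero.

*The rank conditions hold in $D$.* We may assume that $F$ is algebraically closed. With respect to $\tau(st)$, the orthogonal complement of $A=L\oplus Y$ is $P_2$. Let $S=D/\mathfrak a$, and put $W=P_2\cap\mathfrak a^\perp$. Then
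$$d:=\dim S-r_A(S)=\dim W .$$
If $d=0$, both rank conditions hold. Suppose $d>0$.

The ideal $\mathfrak a^\perp$ has dimension $\dim S$. It contains $W$, $P_1W$, $P_3^*W$ and $P_2^*W=P_0^*$. Moreover $P_3^*W=P_1^*$, because multiplication by a nonzero quadric is injective from $P_1$ to $P_3$.

We claim that $\dim P_1W\ge d(n+2)/3$. Passing to leading monomials, it suffices to count the cubic multiples of $d$ distinct quadratic monomials. For such a monomial $w$ and a variable $t_i$, give the pair $(w,t_i)$ weight equal to the exponent of $t_i$ in $wt_i$. Each $w$ contributes total weight $n+2$, and each cubic monomial receives at most $3$. This proves the claim.

Consequently
$$\dim S\ \ge\ \frac{n+5}{3}\,d+n+1 .$$
This gives property 2. It also gives $3d\le\dim S-2$: this is immediate for $n\ge4$, and follows from $d\le6$ for $n=3$. Thus $3r_A(S)\ge2\dim S+2$, which proves (LP). ∎

## 6. THE STABILIZER LEMMA

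Linear analogues of Kneser's addition theorem say that an unusually small product of two subspaces is stabilized by a subalgebra. They are available in $F^R$ [18], and under a finiteness assumption on subalgebras [1]. They fail in general. In the algebra $\bar D$ above with $n=3$, the space $L$ has dimension $14$, while $LL$ has dimension $26<2\cdot14-1$ and is stabilized only by scalars.

The following substitute holds in every algebra, because the stabilizing subalgebra is allowed to vary with a generic vector. Its proof is the maximal-rank argument that goes back to Flanders [9]. We applied it with $V=\rho(U)$.

**STABILIZER LEMMA.** *Let $D$ be an algebra over an infinite field, and let $V$ be a subspace of $D^e$. For $v\in V$, let $H_v$ be the subalgebra generated by $G_v=\{g\in D:gv\in V\}$. Then $V+Dv$ is an $H_v$-module for all $v$ in a nonempty Zariski open subset of $V$.*

*Proof.* For $v\in V$ define
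$$\phi_v:D\to D^e/V,\qquad\phi_v(g)=gv+V .$$
This map depends linearly on $v$, and its kernel is $G_v$. The vectors at which it has its largest rank, say $r$, form a nonempty open set. Fix such a $v$, and choose $g_1,\dots,g_r$ with $\phi_v(g_1),\dots,\phi_v(g_r)$ independent.

Let $g\in G_v$ and $w\in V$, and suppose that $\phi_w(g)$ is not in the image of $\phi_v$. Then the vectors
$$\phi_{v+tw}(g_1),\ \dots,\ \phi_{v+tw}(g_r),\ \phi_w(g)$$
are independent at $t=0$, and hence for some $t\ne0$. For that $t$ we have $\phi_w(g)=t^{-1}\phi_{v+tw}(g)$. So $\phi_{v+tw}$ has rank greater than $r$, which is impossible.

Therefore $gw\in V+Dv$ for all $g\in G_v$ and $w\in V$. Since also $gDv\subset Dv$, the space $V+Dv$ is invariant under $G_v$, and hence under $H_v$. ∎
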